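# The price of locality in parallel tensor-train approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel algorithms for the tensor-train (TT) decomposition often compress the unfoldings of a tensor independently and then assemble each TT core from neighboring data. In this paper, we bound the accuracy of every algorithm of this kind, whatever its running time. Suppose that each output core may use shared randomness, the singular values of all unfoldings, and the canonical cores within distance $t$. For tensors of order $d$ with unrestricted mode sizes, we compare the error at TT rank $s$ with the best error at TT rank $r$, where $2\le r\le s$. The optimal worst-case ratio is of order $\sqrt{1+dr/((t+1)s)}$, up to a constant when $s=\mathcal O(r)$ and up to $\mathcal O(\sqrt{\log d})$ in general. For $t=0$ and $s=r\to\infty$, it tends to exactly $\sqrt{d-1}$, the constant of the Parallel-TTSVD algorithm of Shi, Ruth, and Townsend. If each processor may instead read the memory of any one processor per round, then at fixed ranks, lowering the exponent in $\sqrt d$ takes $\Omega(\log d)$ rounds. We also give tensors of high order for which Parallel-TTSVD, run at arbitrarily large ranks, returns nearly the negative of its input.

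## 1. Introduction

The tensor-train (TT) format [11] stores a tensor $\mathcal X\in\mathbb C^{n_1\times\cdots\times n_d}$ as $d$ small cores. Let $\varepsilon_r(\mathcal X)$ be the distance, in the Frobenius norm $\|\cdot\|$, from $\mathcal X$ to the tensors with all TT ranks at most $r$. An algorithm that returns a tensor $\tilde{\mathcal X}$ with TT ranks at most $s\ge r$ has *factor* $\rho$ if

$$
\mathbb E\|\mathcal X-\tilde{\mathcal X}\|^2\le\rho^2\,\varepsilon_r(\mathcal X)^2 \tag{1.1}
$$

for all inputs of order $d$ and all mode sizes. The expectation is over the algorithm's random choices. The sequential TTSVD algorithm has factor $\sqrt{d-1}$ with $s=r$ [11]. Our question is how small $\rho$ can be when the cores are computed in parallel with little communication.

Shi, Ruth, and Townsend [14] remove the sequential sweep with a "compress-then-combine" approach. Their Parallel-TTSVD truncates the SVD of each unfolding separately and builds each core from two adjacent bases. It also has factor $\sqrt{d-1}$ [14, Thm. 3.2]. Their sketching method PSTT and the streaming method of Kressner, Vandereycken, and Voorhaar [5] follow the same pattern. Simultaneous truncation appears earlier in work of Verstraete and Cirac [16] and Grasedyck [4], and it is used in parallel simulations of matrix product states [13, 15].

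Less is known about the limits of this approach. Mahankali, Woodruff, and Zhang [7] reach error $(1+\epsilon)\varepsilon_r(\mathcal X)$ with constant probability at rank $\mathcal O(dr\epsilon^{-1}\log d)$, using a sequential algorithm. Fahrbach and Ghadiri [1] prove that the classical factors of three particular Tucker algorithms are tight. Examples of that kind leave open whether a better combine step, or a few exchanges between processors, would remove the loss. We know of no earlier lower bound that excludes such improvements for the TT format.

In this paper, we prove lower bounds that hold for all algorithms with limited communication. Processor $k$ starts with the untruncated $k$th core of Parallel-TTSVD, all singular values, and a shared random string. It has unlimited computing power and must output the $k$th core of $\tilde{\mathcal X}$. Our results in this model are as follows.

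- **No communication.** For $s=r$, the optimal factor tends to $\sqrt{d-1}$ as $r\to\infty$ (Theorem 4.2). So the constant of Parallel-TTSVD cannot be improved uniformly in $r$. TTSVD finds a best approximation on the inputs used in the proof.

- **Nearest-neighbor communication.** Allow $t$ rounds, and put $D=d/(t+1)$. For $2\le r\le s$, the optimal factor $\rho_*$ satisfies
$$
\max\left\{1,\ \frac{c}{\min\{s/r,\ \log(2+D)\}}\cdot\frac{rD}{s}\right\}\le\rho_*^2\le C\left(1+\frac{rD}{s}\right), \tag{1.2}
$$
where $c,C>0$ are absolute constants (Theorems 3.4 and 4.4). For $t=0$, Parallel-TTSVD itself attains the upper bound.

- **Arbitrary communication.** If each processor inspects at most $q$ cores, chosen adaptively, then $\rho^2\ge c\,d/(q^3s^2\log 2q)$ for $2\le r\le s$ (Theorem 5.1). This gives a logarithmic lower bound on the number of rounds.

- **Parallel-TTSVD with extra rank.** Its factor is at most $2+\sqrt{(d-1)r/s}$, and the constant $2$ cannot be lowered uniformly in $d$ (Theorems 3.2 and 3.3). In particular, for large $d$, raising the rank does not drive its factor to $1$.

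Section 2 fixes notation and defines the model. Section 3 contains the upper bounds. We prove the lower bounds for nearest-neighbor communication in Section 4 and for arbitrary communication in Section 5.

## 2. Tensor notation, canonical forms, and local algorithms

In this section, we describe the data that each processor holds. Throughout, $d\ge2$ and $1\le r\le s$.

### 2.1. Tensor notation

The $k$th unfolding $X_k$ of $\mathcal X$ has rows indexed by $(i_1,\dots,i_k)$ and columns indexed by $(i_{k+1},\dots,i_d)$. We call its rank the rank at *cut* $k$. The slices of a core $\mathcal G_k$ are written $G_k(i)=\mathcal G_k(:,i,:)$, so that cores $\mathcal G_1,\dots,\mathcal G_d$ represent the tensor with entries $G_1(i_1)\cdots G_d(i_d)$. Coordinate vectors are denoted by $\mathbf e_i$. Operators that act on disjoint sets of modes commute.

### 2.2. Canonical forms

Let $\mathcal X\neq0$. For $1\le k\le d-1$, choose a compact SVD $X_k=U_k\Sigma_kV_k^*$, of rank $R_k$. Set $U_0=1$, $U_d=\mathcal X(:)/\|\mathcal X\|$, and $\Sigma_0=\Sigma_d=\|\mathcal X\|$.

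The column spaces of the unfoldings are nested [14, Thm. 3.1]. Hence there are cores $\mathcal W_k\in\mathbb C^{R_{k-1}\times n_k\times R_k}$ such that row $(i_1,\dots,i_k)$ of $U_k$ is $W_1(i_1)\cdots W_k(i_k)$. They satisfy $\mathcal X_{i_1,\dots,i_d}=\|\mathcal X\|\,W_1(i_1)\cdots W_d(i_d)$ and

$$
\sum_iW_k(i)^*W_k(i)=I,\qquad \sum_iW_k(i)\Sigma_k^2W_k(i)^*=\Sigma_{k-1}^2. \tag{2.1}
$$

We call $(\mathcal W_k,\Sigma_k)_k$ a *canonical form* of $\mathcal X$. Up to diagonal scaling, it is Vidal's form [17].

Conversely, suppose that (2.1) holds for positive nonincreasing diagonal matrices $\Sigma_k$ with $\Sigma_0=\Sigma_d=1$. The represented tensor then has $X_k=U_kY_k$ with $U_k^*U_k=I$ and $Y_kY_k^*=\Sigma_k^2$. So these data are a canonical form of a tensor of norm one.

### 2.3. Local algorithms

An algorithm receives a canonical form and outputs cores $\mathcal G_1,\dots,\mathcal G_d$ with inner dimensions $s$, padded with zeros if necessary. Every output core may depend on the mode sizes, on all the $\Sigma_k$, and on a shared random string. We limit access to the input cores in two ways.

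- The algorithm has **radius $t$** if $\mathcal G_k$ uses only the cores $\mathcal W_j$ with $|j-k|\le t$. This covers $t$ rounds of messages of any size between neighbors.
- The algorithm makes **$q$ queries** if each $\mathcal G_k$ is computed by inspecting at most $q$ of the cores $\mathcal W_j$. Each choice may depend on the cores already inspected.

These are versions of the models in [6] and [12]. The output cores need not be bounded or come from projections.

Parallel-TTSVD keeps the leading $s\times s$ block of each $W_k(i)$ and multiplies the last core by $\|\mathcal X\|$, so it has radius zero. For real inputs, PSTT with independent Gaussian test matrices $\Phi_k$ has the same output distribution as an algorithm of radius zero. Indeed, its basis at cut $k$ is $U_kO_k$, where $O_k$ is computed from $\Sigma_k(V_k^T\Phi_k)$. The matrices $V_k^T\Phi_k$ are again independent Gaussians, and the interior output slices are $O_{k-1}^TW_k(i)O_k$.

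The model does not cover methods that make other uses of the entries of $U_k$ or $V_k$, such as Khatri–Rao sketches.

### 2.4. Removing ties between singular values

Our examples have repeated singular values, so one might suspect that they only exploit a poor choice of SVD. To exclude this, call a real tensor *regular* if the nonzero singular values of each unfolding are simple and the corresponding left singular vectors have nonzero first entries. Making these entries positive determines a unique canonical form, which we call *normalized*.

**Lemma 2.1.** *Take a finite family of real canonical forms of norm one, with common mode sizes and common $\Sigma_k$, and let $0<\eta<1$. There are matrices $\Sigma_k'$ and core-by-core maps $\mathcal W_k\mapsto\mathcal W_k'$ with the following property. Each member $\mathcal X$ is sent to the normalized canonical form of a regular tensor $\mathcal X'$ of norm one, which contains $(1-\eta)^{d/2}\mathcal X$ as a sub-tensor in a fixed position.*

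*Proof.* For small $\delta>0$, choose $\Sigma_k'$ with strictly decreasing positive diagonal such that $\|\Sigma_k'\|=1$ and $\|\Sigma_k'-\Sigma_k\|\le\delta$. Fix $k$, and let $E$ be the $R_{k-1}\times R_k$ matrix with all entries equal to $\delta$. Define

$$
A=\eta I-E^TE,\qquad B=(\Sigma_{k-1}')^2-(1-\eta)\sum_iW_k(i)(\Sigma_k')^2W_k(i)^T-E(\Sigma_k')^2E^T.
$$

As $\delta\to0$, these matrices tend to $\eta I$ and $\eta\Sigma_{k-1}^2$. For small $\delta$ they are therefore positive definite for every $k$ and every member of the family. By (2.1), $\tau:=\operatorname{tr}B=\operatorname{tr}(A(\Sigma_k')^2)$.

Let the slices of $\mathcal W_k'$ be, in order, $E$, the matrices $\sqrt{1-\eta}\,W_k(i)$, and the matrices $\tau^{-1/2}B^{1/2}\mathbf e_\alpha\mathbf e_\beta^TA^{1/2}$ for all $\alpha,\beta$. The last group contributes $A$ to the first sum in (2.1) and $B$ to the second. Thus (2.1) holds for the new data. The first row of $U_k'$ is a product of matrices with positive entries, and the middle group of slices gives the required sub-tensor. ∎

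After padding $\mathcal X$ with zeros, $\|\mathcal X'-\mathcal X\|^2=2-2(1-\eta)^{d/2}$, which tends to zero with $\eta$. Suppose that an algorithm satisfies (1.1) on regular inputs. Run it on $\mathcal X'$ and retain only the original indices. The resulting algorithm has the same radius and number of queries, and its root-mean-square error on $\mathcal X$ is at most

$$
\rho\,\varepsilon_r(\mathcal X)+(1+\rho)\|\mathcal X'-\mathcal X\|.
$$

Every lower bound in Sections 4 and 5 comes from averaging over families as in Lemma 2.1. Letting $\eta\to0$ shows that *these bounds hold even if (1.1) is required only for regular tensors in normalized form*.

## 3. Accuracy of parallel TT approximations

In this section, we sharpen the analysis of Parallel-TTSVD for $s>r$ and then extend the algorithm to radius $t$. We abbreviate $\varepsilon_r=\varepsilon_r(\mathcal X)$.

### 3.1. Products of projectors

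Fix a best approximation $\mathcal T$ of $\mathcal X$ with TT ranks at most $r$. Let $Q_k$ be the orthogonal projector, acting on modes $k+1,\dots,d$, onto the span of the rows of $T_k$.

Each row of $T_k$ is made up of rows of $T_{k+1}$. Hence, as operators on tensors, $Q_1,\dots,Q_{d-1}$ have increasing ranges. In particular, $Q_a\mathcal X$ has rank at most $r$ at every cut $k\ge a$. Since $Q_k\mathcal T=\mathcal T$, we also have $\|(I-Q_k)\mathcal X\|\le\varepsilon_r$.

**Lemma 3.1.** *Let $b_1<\dots<b_J$ be cuts, let $P_j$ be an orthogonal projector acting on modes $1,\dots,b_j$, and put $\tilde{\mathcal X}=P_1\cdots P_J\mathcal X$. Then*

$$
\|\mathcal X-\tilde{\mathcal X}\|^2\le\sum_j\|(I-P_j)\mathcal X\|^2 \tag{3.1}
$$

*and*

$$
\|\mathcal X-\tilde{\mathcal X}\|\le2\varepsilon_r+\Big(\sum_j\|(I-P_j)Q_{b_j}\mathcal X\|^2\Big)^{1/2}. \tag{3.2}
$$

*Proof.* Put $S_j=P_1\cdots P_{j-1}(I-P_j)$, so that $\sum_{j\le i}S_j=I-P_1\cdots P_i$. For any tensors $\mathcal Y_j$,

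$$
\Big\|\sum_jS_j\mathcal Y_j\Big\|^2\le\sum_j\|(I-P_j)\mathcal Y_j\|^2. \tag{3.3}
$$

Indeed, the first summand is orthogonal to the range of $P_1$, which contains the others. We apply the Pythagorean theorem, discard $P_1$, and repeat. Taking $\mathcal Y_j=\mathcal X$ gives the standard estimate (3.1) [4, 14].

Next, let $\Delta_i=Q_{b_{i+1}}-Q_{b_i}$ for $i<J$, and let $\Delta_J=I-Q_{b_J}$. These are mutually orthogonal projectors, and $I=Q_{b_j}+\sum_{i\ge j}\Delta_i$. Therefore

$$
\mathcal X-\tilde{\mathcal X}=\sum_jS_jQ_{b_j}\mathcal X+\sum_i(I-P_1\cdots P_i)\Delta_i\mathcal X.
$$

The first sum is bounded by (3.3). Since $\Delta_i$ acts only on modes after $b_i$, it commutes with $P_1,\dots,P_i$. The terms of the second sum are thus mutually orthogonal, and its squared norm is at most $4\sum_i\|\Delta_i\mathcal X\|^2\le4\varepsilon_r^2$. ∎

### 3.2. Parallel-TTSVD with extra rank

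The output of Parallel-TTSVD is $P_1\cdots P_{d-1}\mathcal X$, where $P_k$ projects onto the first $\min\{s,R_k\}$ columns of $U_k$ [14, proof of Thm. 3.2].

**Theorem 3.2.** *Parallel-TTSVD at rank $s\ge r$ has factor $2+\sqrt{(d-1)r/s}$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X_k$, extended by zeros. The operator $Q_k$ multiplies the $k$th unfolding on the right by an orthogonal projector of rank at most $r$. Hence

$$
\|(I-P_k)Q_k\mathcal X\|^2\le\sum_{i=s+1}^{s+r}\sigma_i^2\le\frac rs\sum_{i=r+1}^{r+s}\sigma_i^2\le\frac rs\,\varepsilon_r^2.
$$

Now apply (3.2). ∎

The constant $2$ is necessary. As in the quantum Zeno effect [8], a sequence of slowly turning projectors can rotate a vector while barely shortening it. We use this to reverse the sign of almost the whole tensor.

**Theorem 3.3.** *Let $v\ge2$ be an integer, let $d\ge v^2+2$, and let $s$ be a multiple of $v$. For every $\delta>0$, there is a regular tensor of norm one on which Parallel-TTSVD at rank $s$ gives*

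$$
\|\mathcal X-\tilde{\mathcal X}\|^2\ge\frac{1+v\,(1+\cos^v(\pi/v))^2}{v+1}-\delta.
$$

*Proof.* Let $N=(v+1)s/v$, and view $I_N/\sqrt N$ as a tensor of size $N\times1\times\cdots\times1\times N$. Every orthogonal matrix is a valid $U_k$. So, for any real orthogonal projectors $P_k$ of rank $s$, some canonical form produces the output $P_1\cdots P_{d-1}/\sqrt N$.

In $\mathbb R^{v+1}$ with basis $\mathbf e_0,\dots,\mathbf e_v$, let $\Pi_{j,l}$ be the orthogonal projector whose kernel is spanned by

$$
\cos(l\pi/v)\,\mathbf e_0+\sin(l\pi/v)\,\mathbf e_j,\qquad 1\le j\le v,\quad 0\le l\le v.
$$

Both $\Pi_{j,0}$ and $\Pi_{j,v}$ equal $\Pi=I-\mathbf e_0\mathbf e_0^T$. The product $\Pi_{j,0}\cdots\Pi_{j,v}$ annihilates $\mathbf e_0$, multiplies $\mathbf e_j$ by $-\cos^v(\pi/v)$, and fixes the other basis vectors.

Concatenate these products for $j=1,\dots,v$ and merge adjacent copies of $\Pi$. This gives $v^2+1$ projectors with product $-\cos^v(\pi/v)\Pi$. Append copies of $\Pi$ until there are $d-1$ projectors, and take Kronecker products with $I_{s/v}$. The squared error is then the displayed fraction.

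Finally, apply Lemma 2.1. Parallel-TTSVD keeps the leading blocks of the slices, so its error on $\mathcal X'$ contains $(1-\eta)^{d/2}(\mathcal X-\tilde{\mathcal X})$ as a sub-tensor. Take $\eta$ small. ∎

The fraction tends to $4$ as $v\to\infty$. Since $\|\tilde{\mathcal X}\|\le1$, the parallelogram law shows that $\|\mathcal X+\tilde{\mathcal X}\|$ can be made arbitrarily small. Also, $\varepsilon_r\le1$, and $s$ can be arbitrarily large for fixed $d$. So no constant below $2$ can replace $2$ in Theorem 3.2 for all $d$.

### 3.3. Parallel TT approximation by blocks

With radius $t$, we can treat $t+1$ cuts together. Split $\{1,\dots,d-1\}$ into $J=\lceil(d-1)/(t+1)\rceil$ consecutive intervals $[a_j,b_j]$ with $b_j-a_j\le t$, and let $\lambda=\lfloor s/r\rfloor$.

---

**Algorithm 3.1.** Block-TT: Truncate a canonical form by solving independent problems on blocks of cuts.

**Input:** A canonical form of $\mathcal X$, ranks $r\le s$, and a radius $t$.
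**Output:** TT cores $\mathcal G_1,\dots,\mathcal G_d$.

1. For each interval $[a,b]=[a_j,b_j]$, in parallel:
   - Form $\mathcal C\in\mathbb C^{R_a\times n_{a+1}\times\cdots\times n_b\times R_b}$ with slices $W_{a+1}(i_{a+1})\cdots W_b(i_b)\Sigma_b$.
   - Choose $u\in\{r,2r,\dots,\lambda r\}$ to minimize $\varepsilon_u(\mathcal C)^2-\varepsilon_{u+r}(\mathcal C)^2$.
   - Find a best approximation of $\mathcal C$ with TT ranks at most $u$, written with left-orthonormal cores. Denote all but the last core by $L_j,\mathcal G_{a+1},\dots,\mathcal G_b$, where $L_j$ is a matrix with $R_a$ rows.
   - Set $H_j=\sum_{i_{a+1},\dots,i_b}\big(L_jG_{a+1}(i_{a+1})\cdots G_b(i_b)\big)^*\,W_{a+1}(i_{a+1})\cdots W_b(i_b)$.
2. With $H_0=1$, set $G_{a_j}(i)=H_{j-1}W_{a_j}(i)L_j$ for each $j$, and set $G_d(i)=\|\mathcal X\|H_JW_d(i)$.

---

**Theorem 3.4.** *Block-TT has radius $t$, output ranks at most $s$, and factor*

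$$
\min\left\{\sqrt J,\ 2+\sqrt{1+J/\lambda}\right\}.
$$

*Proof.* Step 1 for block $j$ uses only $\mathcal W_{a_j+1},\dots,\mathcal W_{b_j}$. The core $\mathcal G_{a_j}$ uses $\mathcal W_{a_j}$ and blocks $j-1$ and $j$, and $\mathcal G_d$ uses $\mathcal W_d$ and block $J$. So the radius is $t$. The ranks are at most $\lambda r\le s$.

Fix a block $[a,b]$, and let $\mathcal M_u$ be the set of tensors with rank at most $u$ at the cuts $a,\dots,b$. The tensor $\mathcal X$ is the image of $\mathcal C$ under the isometry that applies $U_a$ to the first mode and $\overline{V_b}$ to the last. Neither this isometry nor its adjoint increases the ranks at these cuts. Thus

$$
\delta_u:=\operatorname{dist}(\mathcal X,\mathcal M_u)=\varepsilon_u(\mathcal C).
$$

We have $\delta_r\le\varepsilon_r$. By telescoping, the chosen $u$ satisfies $\delta_u^2-\delta_{u+r}^2\le\varepsilon_r^2/\lambda$.

Let $\hat U_j$ be the matrix with rows $W_1(i_1)\cdots W_a(i_a)L_jG_{a+1}(i_{a+1})\cdots G_b(i_b)$. Its columns are orthonormal. Let $P_j=\hat U_j\hat U_j^*$ act on modes $1,\dots,b$. The range of $P_j$ lies in $\mathcal M_u$ and contains a point of $\mathcal M_u$ closest to $\mathcal X$. Hence $\|(I-P_j)\mathcal X\|=\delta_u$.

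Since $H_j=\hat U_j^*U_b$, applying $P_j$ to a train that begins with $\mathcal W_1,\dots,\mathcal W_b$ replaces $U_b$ by $\hat U_jH_j$. This leaves $\mathcal W_1,\dots,\mathcal W_{a-1}$ in place. Applying $P_J,\dots,P_1$ in turn therefore yields the output of the algorithm. The factor $\sqrt J$ follows from (3.1).

For the second factor, put $\mathcal R=(I-P_j)\mathcal X$ and $\mathcal Y=(I-P_j)Q_a\mathcal X$. For every scalar $z$,

$$
P_j\mathcal X+z\mathcal Y=P_j(\mathcal X-zQ_a\mathcal X)+zQ_a\mathcal X\in\mathcal M_{u+r},
$$

so $\|\mathcal R-z\mathcal Y\|\ge\delta_{u+r}$. The projection of $\mathcal R$ onto the span of $\mathcal Y$ thus has squared norm at most $\delta_u^2-\delta_{u+r}^2\le\varepsilon_r^2/\lambda$.

Because $Q_b$ commutes with $P_j$, we have $Q_b\mathcal Y=\mathcal Y$. So $Q_b\mathcal R$ has the same projection onto this span. Its distance from the span is at most $\|Q_b\mathcal R-\mathcal Y\|\le\|(Q_b-Q_a)\mathcal X\|$. Consequently,

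$$
\|(I-P_j)Q_{b_j}\mathcal X\|^2\le\varepsilon_r^2/\lambda+\|(Q_{b_j}-Q_{a_j})\mathcal X\|^2.
$$

The projectors $Q_{b_j}-Q_{a_j}$ are mutually orthogonal, with ranges inside that of $I-Q_1$. So the last terms sum to at most $\varepsilon_r^2$, and (3.2) finishes the proof. ∎

Since $\lambda\ge s/(2r)$, this proves the upper bound in (1.2). Block-TT solves best-approximation problems exactly, and we do not claim that it is efficient for $t\ge1$. Its role is to show what radius $t$ permits.

## 4. Lower bounds for nearest-neighbor communication

In this section, we bound the average error of an arbitrary radius-$t$ algorithm on random inputs. As in Yao's principle [19], it suffices to do so for each fixed random string.

Note first that every algorithm has $\rho\ge1$. For the matrix $I_N$, padded with modes of size one, the squared error is at least $N-s$, while $\varepsilon_r^2=N-r$. Now let $N\to\infty$.

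### 4.1. Compressing a product of random matrices

The next lemma says that a product of independent random matrices cannot be imitated by a product of smaller matrices, each of which sees only one factor. Moore and Russell [9] prove a closely related estimate for approximate group representations. We need a version for long products with no normalization of the smaller factors.

**Lemma 4.1.** *Let $(Z_i,A_i)$, $0\le i\le m+1$, be independent pairs of random matrices, each taking finitely many values. Suppose that $Z=Z_0\cdots Z_{m+1}$ and $A=A_0\cdots A_{m+1}$ have the same size, with inner dimensions $N$ and $s$, respectively. Assume that*

1. *$\mathbb E Z_0^*Z_0$ and $\mathbb E Z_{m+1}Z_{m+1}^*$ are positive multiples of $I_N$;*
2. *for $1\le i\le m$, the entries of $Z_i$ are orthogonal in $L^2$ and have equal nonzero norms.*

*Then*

$$
|\mathbb E\langle Z,A\rangle|^2\le(s/N)^{m+1}\,\mathbb E\|Z\|^2\;\mathbb E\|A\|^2.
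$$

*Proof.* Rescale so that the multiples in the first assumption and the norms in the second are one. For $1\le i\le m$ and any fixed matrix $C$, we then have $\mathbb E Z_i^*CZ_i=(\operatorname{tr}C)I$. Hence $\mathbb E\|Z\|^2=N^{m+1}$.

We may assume that $A$ is not almost surely zero. Replace the columns of $A_0$ by an $L^2$-orthonormal basis of their span, and absorb the deterministic coefficient matrix into $A_1$. Repeat for $A_1,\dots,A_m$. This preserves $A$ and the independence of the pairs. Afterwards, $\mathbb E A_i^*A_i=I$ and $\mathbb E\|A_i\|^2\le s$ for $i\le m$. It follows that $\mathbb E\|A_{m+1}\|^2=\mathbb E\|A\|^2$.

Let $C_i=\mathbb E[(A_0\cdots A_i)^*Z_0\cdots Z_i]$. Bessel's inequality gives $\|C_0\|^2\le s$. For $1\le i\le m$, independence gives

$$
(C_i)_{\beta b}=\sum_{\alpha,a}(C_{i-1})_{\alpha a}\,\mathbb E\big[\overline{(A_i)_{\alpha\beta}}\,(Z_i)_{ab}\big].
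$$

By the Cauchy–Schwarz and Bessel inequalities,

$$
\|C_i\|^2\le\|C_{i-1}\|^2\sum_{\alpha,\beta}\sum_{a,b}\Big|\mathbb E\big[\overline{(A_i)_{\alpha\beta}}\,(Z_i)_{ab}\big]\Big|^2\le s\,\|C_{i-1}\|^2.
$$

Finally,

$$
|\mathbb E\langle Z,A\rangle|^2=|\mathbb E\operatorname{tr}(A_{m+1}^*C_mZ_{m+1})|^2\le\mathbb E\|A_{m+1}\|^2\,\|C_m\|^2\le s^{m+1}\,\mathbb E\|A\|^2.\qquad∎
$$

We apply the lemma to random signed permutation matrices. The second assumption holds whenever the row signs are uniform and independent of each other and of the permutation, and each row has its nonzero entry in a uniformly distributed column.

**Theorem 4.2.** *Every algorithm of radius $t$ with $s=r$ and factor $\rho$ satisfies*

$$
\rho^2\ge(r+1)\left(1-\Big(\frac r{r+1}\Big)^{\lceil(d-1)/(2t+1)\rceil}\right).
$$

*In particular, for fixed $d$, the optimal factor at radius zero tends to $\sqrt{d-1}$ as $r\to\infty$.*

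*Proof.* Let $N=r+1$ and $m=\lfloor(d-2)/(2t+1)\rfloor$, so that $m+1=\lceil(d-1)/(2t+1)\rceil$. We use tensors of size $N\times1\times\cdots\times1\times N$ with

$$
W_1(i)=\mathbf e_i^T,\qquad W_d(i)=\mathbf e_i/\sqrt N,\qquad \Sigma_1=\dots=\Sigma_{d-1}=I_N/\sqrt N.
$$

Choose $m$ disjoint intervals of $2t+1$ modes in $\{2,\dots,d-1\}$. At their centers, place independent uniform signed permutation matrices $Z_1,\dots,Z_m$. Let all other interior cores be $I_N$. These data satisfy (2.1). As a matrix, $\mathcal X=Z_1\cdots Z_m/\sqrt N$, so $\varepsilon_r(\mathcal X)^2=1/N$.

Only the output cores in the $i$th interval can depend on $Z_i$. Hence $\tilde{\mathcal X}=A_0A_1(Z_1)\cdots A_m(Z_m)A_{m+1}$, with inner dimensions $r$. Apply Lemma 4.1 with $Z_0=I$ and $Z_{m+1}=I/\sqrt N$. Writing $\nu^2=\mathbb E\|\tilde{\mathcal X}\|^2$ and $\phi=(r/N)^{m+1}$, we obtain

$$
\mathbb E\|\mathcal X-\tilde{\mathcal X}\|^2\ge1-2\sqrt\phi\,\nu+\nu^2\ge1-\phi.
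$$

This proves the inequality. For $t=0$, its right-hand side tends to $d-1$, which Parallel-TTSVD attains. ∎

On these inputs, the first step of TTSVD already gives a best approximation, and its later steps lose nothing. The loss in Theorem 4.2 is therefore due entirely to locality. For general $t$ and $r\to\infty$, Theorems 3.4 and 4.2 place the optimal $\rho^2$ between $\lceil(d-1)/(2t+1)\rceil$ and $\lceil(d-1)/(t+1)\rceil$.

### 4.2. Tensors with hidden channels

The bound in Theorem 4.2 never exceeds $r+1$, and its inputs are recovered exactly once $s>r$. To treat all ranks, we hide many short correlations among a few that span the whole train. A good approximation discards the long ones and pays for them once. A processor in the middle of a short correlation cannot tell the two kinds apart. The idea of letting one cheap component compete with many disjoint ones also appears in [1].

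Fix integers $1\le h\le r-1$ and $M\ge2$, and a small $w>0$. Each cut carries one of two spaces:

- the *narrow* space $\mathbb R\oplus(\mathbb R^h)^{M-1}$, with $\Sigma_k^2=p\oplus wI$ and $p=1-(M-1)hw$;
- the *wide* space $\mathbb R\oplus(\mathbb R^h)^{M}$, with $\Sigma_k^2=p'\oplus wI$ and $p'=p-hw$.

We call the copies of $\mathbb R^h$ *channels*. The first basis vector is $\mathbf e_0$, and $\mathbf e_{x,\alpha}$ is the $\alpha$th basis vector of channel $x$. Let $E_x$ be the isometry from the narrow space to the wide space that fixes $\mathbf e_0$ and sends the channels, in order, to the channels other than $x$.

We use six types of core. Mode indices now start at $0$, and $1\le\alpha,\beta\le h$. In the first and last modes, $i$ runs over the basis of the narrow space.

| Core | Left and right spaces | Slices |
|---|---|---|
| first | scalar, narrow | $W(i)=\mathbf e_i^T$ |
| last | narrow, scalar | $W(i)=\Sigma_{d-1}\mathbf e_i$ |
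| idle | equal | $W(0)=I$ |
| entry at $x$ | narrow, wide | $W(0)=E_x^T$, $\ W(\alpha)=\mathbf e_0\mathbf e_{x,\alpha}^T$ |
| mixer $Z$ | wide, wide | $W(0)=1\oplus Z$ |
| exit at $y$ | wide, narrow | $W(0)=E_y(\sqrt{p'/p}\oplus I)$, $\ W(\beta)=\sqrt{w/p}\;\mathbf e_{y,\beta}\mathbf e_0^T$ |

A mixer is specified by a shift $g\in\mathbb Z_M$ and $h\times h$ signed permutation matrices $S_1,\dots,S_M$. Its $(x,x+g)$ block is $S_x$, with channels numbered modulo $M$, and its other blocks vanish. We call the mixer *uniform* if $g,S_1,\dots,S_M$ are independent and uniform. A uniform mixer satisfies the second assumption of Lemma 4.1 with $N=Mh$.

Every core in the table satisfies (2.1). For entries and exits, this follows from $p=p'+hw$ and $E_xE_x^T+\sum_\alpha\mathbf e_{x,\alpha}\mathbf e_{x,\alpha}^T=I$.

A *segment* is a run of modes consisting of an entry at $x$, mixers $Z_1,\dots,Z_m$ possibly interspersed with idle cores, and an exit at $y$. It is *matched* if $y-x$ equals the sum of its shifts modulo $M$. We place $J$ disjoint segments at fixed positions in modes $2,\dots,d-1$ and make the remaining interior cores idle. The singular values then carry no information about the entries, mixers, or exits.

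Let $B_j$ be the $h\times h$ block of $\mathcal X$ with index $\alpha$ at the entry of segment $j$, index $\beta$ at its exit, and all other indices zero. These blocks are disjoint. Multiplying the slices gives

$$
B_j=\gamma\,F_x^TZ_1\cdots Z_mF_y,\qquad F_x=\mathbf e_x\otimes I_h\in\mathbb R^{Mh\times h},\qquad \gamma^2=w\,(p'/p)^{J-1}. \tag{4.1}
$$

Thus $B_j/\gamma$ is a signed permutation matrix if the segment is matched, and is zero otherwise. We write $\tilde B_j$ for the same block of $\tilde{\mathcal X}$.

**Lemma 4.3.** *If $J_0$ segments are unmatched, then $\varepsilon_r(\mathcal X)^2\le hw\,(M-1+J_0)$. Suppose further that the segments are drawn from a distribution that does not depend on $w$, and that an algorithm with factor $\rho$ satisfies*

$$
\sum_j\mathbb E\|B_j-\tilde B_j\|^2\ge\kappa Jh\gamma^2
$$

*for all small $w$. Then*

$$
\rho^2\ge\frac{\kappa J}{M-1+\mathbb E J_0}.
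$$

*Proof.* Set to zero each slice with nonzero index in the first core, and each slice with nonzero index in the entry of an unmatched segment. There are $h(M-1+J_0)$ such slices. By (2.1), the elements of $\mathcal X$ with $i_k=i$ have total squared norm $\|W_k(i)\Sigma_k\|^2$. This equals $w$ for each removed slice.

Consider the left partial products $W_1(i_1)\cdots W_k(i_k)$ of the modified train. They start as multiples of $\mathbf e_0^T$ and remain so throughout an unmatched segment. Inside a matched segment, they lie in the span of $\mathbf e_0^T$ and a single channel, which is channel $y$ at the exit. Every exit slice sends this span to multiples of $\mathbf e_0^T$. So the modified tensor has TT ranks at most $h+1\le r$, which proves the first claim.

Averaging (1.1) gives $\kappa Jh\gamma^2\le\rho^2hw\,(M-1+\mathbb E J_0)$. Finally, $\gamma^2/w\to1$ as $w\to0$. ∎

### 4.3. The trade-off between rank, radius, and accuracy

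**Theorem 4.4.** *Let $2\le r\le s$, $t\ge0$, and $D=d/(t+1)$. Every algorithm of radius $t$ with factor $\rho$ satisfies*

$$
\rho^2\ge c\,\frac{r^2D}{s^2}\qquad\text{and}\qquad\rho^2\ge c\,\frac{rD}{s\log(2+D)},
$$

*where $c>0$ is an absolute constant.*

*Proof.* Since $\rho\ge1$, we may assume that $D$ exceeds a large absolute constant. Take $h=r-1\ge r/2$.

We use independent segments with $m$ mixers, where $m+1\le\lceil\log_2(16D)\rceil$. Within a segment, the entry, the mixers, and the exit are spaced $2t+1$ modes apart. A segment then occupies at most $2(m+1)(t+1)$ modes. For large $D$, we can therefore fit $J$ segments with

$$
\frac D{4(m+1)}\le J\le D. \tag{4.2}
$$

Fix $j$, and condition on the random string and on all other segments. No output core sees more than one of $x,Z_1,\dots,Z_m,y$. Grouping consecutive output slices gives

$$
\tilde B_j/\gamma=A_0(x)\,A_1(Z_1)\cdots A_m(Z_m)\,A_{m+1}(y), \tag{4.3}
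$$

with inner dimensions $s$.

*The first bound.* Take $m=1$ and $M=\lceil2s^2/h^2\rceil$. Let the shift be zero, let $x=y$ be uniform, and let $S_1,\dots,S_M$ be uniform and independent of each other and of $x$. Then $B_j/\gamma=S_x$.

Regarded as functions of the mixer, the $Mh^2$ quantities $\sqrt h\,(S_x)_{\alpha\beta}$ are orthonormal in $L^2$. By (4.3), their approximations all lie in the span of the $s^2$ entries of $A_1(Z_1)$. The squared distances of $Mh^2$ orthonormal vectors from a subspace of dimension at most $s^2$ sum to at least $Mh^2-s^2$. Averaging over $x$ gives

$$
\gamma^{-2}\,\mathbb E\|B_j-\tilde B_j\|^2\ge\frac{Mh^2-s^2}{Mh}\ge\frac h2.
$$

All segments are matched. Lemma 4.3 and (4.2) yield $\rho^2\ge J/(2(M-1))\ge r^2D/(128s^2)$.

*The second bound.* Take $M=\lceil2s/h\rceil\le5s/r$. If $M>D$, the claim follows from $\rho\ge1$. Otherwise, put

$$
m+1=\lceil\log_2(16D)\rceil,\qquad\theta=\frac M{4D}\le\frac14.
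$$

Let $x$ and the mixers be independent and uniform. With probability $1-\theta$, choose $y$ to match. With probability $\theta$, choose it uniformly and independently. The rare unmatched segments change $\varepsilon_r$ very little, but they penalize outputs (4.3) that are large for unmatched $y$.

Let $\mathbb E_0$ denote expectation when $y$ is always independent and uniform. Relative to that law, the segment has density $\theta+(1-\theta)M\,\mathbf 1_{\rm matched}$. Write $Z=B_j/\gamma$, $A=\tilde B_j/\gamma$, and $\nu^2=\mathbb E_0\|A\|^2$. Then

$$
\mathbb E\|Z\|^2\ge(1-\theta)h,\qquad\mathbb E\|A\|^2\ge\theta\nu^2,\qquad\mathbb E_0\|Z\|^2=h/M.
$$

Under $\mathbb E_0$, Lemma 4.1 applies to (4.1) and (4.3), because $\mathbb E_0F_xF_x^T=\mathbb E_0F_yF_y^T=I/M$. Here $N=Mh\ge2s$, so $(s/N)^{m+1}\le1/(16D)$. The density is a constant no larger than $M$ on the support of $Z$. Hence

$$
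|\mathbb E\langle Z,A\rangle|\le M\,|\mathbb E_0\langle Z,A\rangle|\le\nu\sqrt{\frac{Mh}{16D}}=\frac\nu2\sqrt{\theta h}.
$$

It follows that

$$
\mathbb E\|Z-A\|^2\ge(1-\theta)h-\nu\sqrt{\theta h}+\theta\nu^2\ge(1-\theta)h-\frac h4\ge\frac h2.
$$

Since $\mathbb E J_0\le\theta J\le M/4$, Lemma 4.3 gives $\rho^2\ge2J/(5M)$. The claim follows from (4.2). ∎

This completes the proof of (1.2). For example, suppose that one wants a factor independent of $d$ without communication. Rank $s=(d-1)r$ gives factor $3$ by Theorem 3.2. For $r\ge2$, Theorem 4.4 shows that every algorithm of radius zero, including Gaussian PSTT, needs $s=\Omega(dr/\log d)$. We do not know whether this logarithm can be removed.

## 5. Lower bounds for arbitrary communication

In this section, processors may read distant cores. The factorization (4.3) then fails, since one mixer can influence output cores anywhere in the train. Instead, we count the functions that the readers of one mixer can produce, in the spirit of Nechiporuk's method [10].

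We use the following form of Warren's theorem [18], given in [3, Cor. 2.1]. If $f_1,\dots,f_M$ are real polynomials of degree at most $\Delta\ge1$ in $v\le M$ variables, then the vector $(\operatorname{sign}f_1,\dots,\operatorname{sign}f_M)\in\{-1,0,1\}^M$ takes at most $(8e\Delta M/v)^v$ values.

**Theorem 5.1.** *Let $2\le r\le s$ and $q\ge1$. Every algorithm that makes $q$ queries and has factor $\rho$ satisfies*

$$
\rho^2\ge\frac{c\,d}{q^3s^2\log(2q)},
$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $\ell=160q^2$ and $\mu=\lceil C_0q\log(2q)\rceil$. Choose the absolute constant $C_0$ so large that, for all $q\ge1$,

$$
\mu\ge320q,\qquad(4e\mu)^{320q}\,e^{-\mu/18}\le1/4. \tag{5.1}
$$

Use the tensors of Section 4.2 with $h=1$ and $M=\mu s^2$. Each segment consists of an entry at channel $1$, then $3\ell$ uniform mixers, and a matching exit. All mixers are independent. There is room for $J=\lfloor(d-2)/(3\ell+2)\rfloor$ segments. If $J=0$, the claim follows from $\rho\ge1$. Otherwise $d\le10J\ell$.

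Independently of the input and the random string, choose a segment $j$ uniformly. Then choose modes $k_1,k_2,k_3$ independently and uniformly from the first, second, and last $\ell$ of its mixers. Here $B_j=\pm\gamma$. We show that $\operatorname{Re}\tilde B_j$ has the sign of $B_j$ with probability at most $7/8$.

*Few processors read the middle mixer.* Fix the input and the random string. Let $\nu$ be the number of processors that inspect $\mathcal W_{k_2}$. There are at most $qd$ inspections in total, so $\mathbb E\nu\le qd/(J\ell)\le10q$. By Markov's inequality, $\nu>160q$ with probability at most $1/16$.

These $\nu$ processors inspect at most $\nu q$ cores. The probability that $\mathcal W_{k_1}$ or $\mathcal W_{k_3}$ is among them is at most $q\,\mathbb E\nu/\ell\le1/16$. Call the outcome *good* if neither event occurs. It is good with probability at least $7/8$.

*Separating the data.* Let $\zeta\in\{\pm1\}^M$ be the vector of signs of mixer $k_2$, and let $g,g'$ be the shifts of mixers $k_1,k_3$. Now condition on $j,k_1,k_2,k_3$, on the random string, on $g+g'$, and on all signs and shifts other than $\zeta,g,g'$.

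Let $\xi$ be the channel into which the mixers before $k_2$ carry channel $1$. It is uniform, is independent of $\zeta$, and determines $g$ and $g'$. Only $\mathcal W_{k_2}$ depends on $\zeta$. Only $\mathcal W_{k_1}$ and $\mathcal W_{k_3}$ depend on $\xi$, because fixing $g+g'$ fixes the exit. By (4.1),

$$
B_j=\gamma\,\tau(\xi)\,\zeta_\xi
$$

for a function $\tau$ with values $\pm1$.

Modify the algorithm so that a processor outputs a zero core if it requests both $\mathcal W_{k_2}$ and one of $\mathcal W_{k_1},\mathcal W_{k_3}$. The conditioning determines each processor's behavior up to its first request for one of these three cores. Let $K$ be the set of processors whose first such request is for $\mathcal W_{k_2}$. The modified cores in $K$ are functions of $\zeta$ alone, and all other modified cores are functions of $\xi$ alone. On a good outcome, $|K|\le160q$ and the modification has no effect.

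*Counting signs.* Suppose that $|K|\le160q$, and let $\hat B_j$ be the modified output element. It is a product of one fixed slice from each core. List the real and imaginary parts of the slices from $K$ in a vector $z(\zeta)\in\mathbb R^v$, where $v=320qs^2\le M$, padding with zeros if necessary. Then

$$
\tau(\xi)\operatorname{Re}\hat B_j=f_\xi(z(\zeta)),
$$

where $f_1,\dots,f_M$ are real polynomials of degree at most $160q$ that do not depend on $\zeta$. By Warren's theorem, they produce at most $(4e\mu)^{320qs^2}$ sign vectors.

By Hoeffding's inequality, a fixed sign vector agrees with $\zeta$ in more than $2M/3$ positions with probability at most $e^{-M/18}$. By (5.1), the probability that any of the available sign vectors does so is at most $1/4$. Therefore

$$
\mathbb P\big[\operatorname{sign}f_\xi(z(\zeta))=\zeta_\xi\big]\le\frac14+\frac34\cdot\frac23=\frac34.
$$

Removing the conditioning, the original algorithm has the correct sign with probability at most $1/8+3/4=7/8$. When the sign is incorrect, $|B_j-\tilde B_j|\ge\gamma$. Since $j$ was uniform, $\sum_j\mathbb E|B_j-\tilde B_j|^2\ge J\gamma^2/8$. Lemma 4.3 gives

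$$
\rho^2\ge\frac J{8M}\ge\frac d{80\,\ell\,\mu s^2}.\qquad∎
$$

We do not claim that the powers of $q$ and $s$ are sharp. They suffice to determine the order of the number of communication rounds.

**Corollary 5.2.** *Let $2\le r\le s$. Suppose that processor $k$ starts with $\mathcal W_k$, all singular values, and a shared random string, and must output $\mathcal G_k$. In each round, it may read the entire memory of one processor of its choice. Fix $\delta>0$. As $d\to\infty$, any algorithm whose factor satisfies $\rho s\le d^{1/2-\delta}$ needs at least $(2\delta/3-o(1))\log_2d$ rounds. With unrestricted local computation, $\lceil\log_2d\rceil$ rounds suffice for $\rho=1$ and $s=r$.*

*Proof.* By induction, the memory of a processor after $L$ rounds can be computed with $2^L$ adaptive queries. One first computes its memory after $L-1$ rounds, and then that of the processor it chooses to read. Theorem 5.1 gives $8^L(L+1)\ge c\,d^{2\delta}$, which proves the lower bound.

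For the upper bound, let processor $k$ read processor $k+2^{i-1}$, modulo $d$, in round $i$. After $\lceil\log_2d\rceil$ rounds, every processor knows $\mathcal X$. All of them compute the same TT representation of a best approximation, and each outputs its own core. ∎
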